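# Correlating Objects in Strategyproof Elections with Product Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which correlations between projects an approval election can enforce while remaining strategyproof. The score voting of Cohen, Cordeiro, Dardilhac and Glaser creates correlations by applying a matrix to the vote counts $t_i$. We drop linearity and keep two features: the outcome depends only on the counts, and replicating the electorate does not change it.

Suppose that ballots with one or two objects are allowed. We prove that every deterministic strategyproof rule of this kind selects, whenever each object has a vote, a set $S$ maximizing $\mu(S)\prod_{i\in S}t_i$, where $\log\mu$ is a valuated matroid. If voters count their approved winners, every valuated matroid occurs.

With these utilities, unrestricted ballots and $W$ winners among $m\ge3$ objects, we also treat anonymous rules that ignore empty ballots and can elect every $W$-set in the presence of all ballots. For them, dependence on the counts can be replaced by non-bossiness. Finally, for $2\le W\le m-2$, a matrix of pairwise correlations can serve as $\log\mu$ exactly when it satisfies the four-point condition of tree metrics.

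## 1 Introduction

A central task of social choice is to find voting rules that give voters no reason to lie. In Participatory Budgeting with projects of equal cost, knapsack voting is such a rule: it funds the projects with the most approvals [2]. Organizers, however, often care about how the funded projects fit together. A council may prefer not to fund two sports teams, unless both have strong support.

Cohen, Cordeiro, Dardilhac and Glaser [1] proposed *score voting* for this purpose. The vector of vote counts is multiplied by a matrix, and the highest scores win. They characterize the strategyproof total score functions by their Constrained Change Property (CCP). Their matrix conditions leave little room for correlation, and their own example with two sports teams can be manipulated (Section 5).

This raises a question: *if the score may be any scale-invariant function of the counts, which correlations become compatible with strategyproofness?* We answer it for deterministic rules, up to tie-breaking, on profiles where every object has a vote.

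Our first contribution is a classification (Theorem 8). If ballots with one or two objects are allowed, a strategyproof rule must *multiply* the vote counts of the selected objects and weight the product by the exponential of a valuated matroid. We call this *product voting*. No neutrality, totality or common size of the outcomes is assumed, and projects may have different costs.

Our second contribution concerns the election of $W$ equally valued objects among $m$, by rules that can elect every $W$-set while all ballots are cast. Within our classification, both CCP and score voting reduce to weighted knapsack voting, which has $m-1$ parameters (Theorem 10). For $2\le W\le m-2$, the whole class has at least $\binom mW/m$ parameters. For $m\ge3$, we also obtain the classification for anonymous rules that see the whole profile and ignore empty ballots, provided that they are scale-invariant and non-bossy (Theorem 13).

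Section 2 discusses earlier work and Section 3 gives the model. Section 4 derives the consequences of strategyproofness for rules based on counts. Section 5 introduces product voting, states the characterizations and applies them to correlation matrices. The appendix contains the remaining proofs.

## 2 Related Work

Besides [1], the closest results are characterizations of multiwinner approval voting. Lackner and Skowron [3] single it out among counting rules by a strategyproofness axiom. Dong and Lederer [4] axiomatize Thiele rules, which turns this into a characterization among neutral, consistent and continuous rules independent of losers. These results assume neutrality, which excludes correlations between particular projects. We assume neither neutrality nor consistency. For one winner, our rules are the weighted approval voting of Massó and Vorsatz [5].

Project interactions have been modeled inside the voters' utilities [6]. Goyal, Sarmasarkar and Goel [7] study incentives with such interactions and with funding constraints. Here, as in [1], utilities are additive and the correlation is chosen by the organizer.

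Our classification resembles Roberts' theorem on affine maximizers [8] and the characterization of divisor methods by Balinski and Young [9]. There is no money in our model, but logarithms of vote counts turn out to behave like prices. Lemma 6 adapts the argument of Saks and Yu [10], in the local form of Archer and Kleinberg [11]; see also [12].

Valuated matroids are due to Dress and Wenzel [13]. Their connection with gross substitutes [14, 15] underlies the sufficiency part of Theorem 8. Lemma 5 is related to the demand-flow property of [16], where a valuation is assumed to exist. Our task is to derive the valuation, and the product form, from the voters' incentives.

## 3 Preliminaries for approval elections

Let $\mathcal O=[m]$ be the set of objects, with $m\ge2$. We write $S-a+b$ for $(S\setminus\{a\})\cup\{b\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $y(S)$ for $\sum_{i\in S}y_i$.

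A *ballot* is a subset of $\mathcal O$. A *profile* $P$ is a finite multiset of ballots, from which empty ballots are discarded. A *rule* $f$ maps each profile to one winning set $f(P)\subseteq\mathcal O$. Rules are thus deterministic and anonymous, and they ignore abstentions. All ballots are allowed unless stated otherwise.

The *tally* $t=t(P)$ records the number $t_i$ of ballots containing $i$. A profile or tally is *positive* if every $t_i\ge1$.

Each object has a public value $w_i>0$. A voter with sincere ballot $A$ has utility $u_A(S)=w(A\cap S)$. The choice $w\equiv1$ counts approved winners, while taking $w_i$ to be the cost of $i$ gives the overlap utility of [2]. In the *unitary case*, $w\equiv1$ and all winning sets have a fixed size $W$, with $1\le W\le m-1$.

**Definition 1.** A rule is *strategyproof* if $u_A(f(P+A))\ge u_A(f(P+B))$ for all profiles $P$ and ballots $A,B$.

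**Definition 2.** A rule is *homogeneous* if $f(NP)=f(P)$ for every integer $N\ge1$, where $NP$ consists of $N$ copies of $P$. It is a *tally rule* if $f(P)$ depends only on $t(P)$; we then write $f(t)$.

A *score voting* [1] selects the $W$ largest entries of $Mt$ for a real matrix $M$, breaking ties by a fixed order of the objects. It is a homogeneous tally rule.

**Definition 3.** Let $\omega:2^{\mathcal O}\to\mathbb R\cup\{-\infty\}$, and call $S$ a *base* if $\omega(S)$ is finite. The function $\omega$ is a *valuated matroid* if bases exist, all have the same size, and for all bases $S,T$ and $a\in S\setminus T$ there is $b\in T\setminus S$ with
$$\omega(S)+\omega(T)\le\omega(S-a+b)+\omega(T-b+a).\tag{1}$$

The bases of a valuated matroid are the bases of a matroid. We call $\omega$ *full* if its bases are all the $W$-sets. Two $W$-sets are *adjacent* if they differ by one exchange. We use two standard facts ([13]; [14, Chapter 6]).

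- **(F1)** A full $\omega$ is a valuated matroid if and only if, for every $(W-2)$-set $C$ and distinct $a,b,c,d\notin C$, the largest of
$$\omega(Cab)+\omega(Ccd),\qquad\omega(Cac)+\omega(Cbd),\qquad\omega(Cad)+\omega(Cbc)$$
is attained at least twice. Here $Cab$ means $C+a+b$.
- **(F2)** If $\omega$ is a valuated matroid and $y\in\mathbb R^m$, a base maximizes $\omega(S)+y(S)$ as soon as no adjacent base has a larger value.

## 4 Properties of strategyproof tally rules

Throughout this section, $f$ is a homogeneous tally rule. We assume Definition 1 only for ballots $A,B$ with one or two objects. Let $e_b$ be the $b$-th unit vector.

**Lemma 4.** *Let $t$ be positive, $S=f(t)$ and $S'=f(t+e_b)$. Either $S'=S$, or $b\notin S$ and $S'=S-a+b$ for some $a\in S$ with $w_a=w_b$.*

*Proof.* Fix $a\ne b$ and realize $t$ by singleton ballots. Replacing one ballot $\{a\}$ by $\{a,b\}$ gives $t+e_b$. Strategyproofness for these two sincere ballots yields
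$$a\in S'\Rightarrow a\in S,\qquad w(\{a,b\}\cap S')\ge w(\{a,b\}\cap S).$$
Thus only $b$ can enter, and $b$ cannot leave. If some $a$ leaves, then $b$ enters and $w_b\ge w_a$. In particular, a winning set persists when the tally of a winner is raised or the tally of a loser is lowered, as long as tallies stay positive.

Suppose that $b$ enters and nothing leaves. Let $z_i=2t_i$ for $i\in S+b$, and $z_i=t_i$ otherwise. We can reach $z$ from $2t$ by lowering losers, so $f(z)=S$. We can also reach it from $t+e_b$ by raising winners, so $f(z)=S+b$. This is a contradiction.

Hence $|f(t)|$ is nonincreasing in every coordinate. Since $t\le t+e_b\le2t$ and $f(2t)=f(t)$, it is constant, so exactly one object leaves when $b$ enters. Now $w(f(t))$ is nondecreasing in every coordinate. It is constant for the same reason, which gives $w_a=w_b$. ∎

All winning sets on positive tallies therefore have the same size and the same total value. By homogeneity, $f$ extends to positive rational vectors. Let $G=\log\mathbb Q_{>0}$, a dense subgroup of $\mathbb R$, and put
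$$g(y)=f(e^{y_1},\dots,e^{y_m}),\qquad y\in G^m.$$
Adding the same $\theta\in G$ to all coordinates leaves $g$ unchanged. Clearing denominators and applying Lemma 4 repeatedly gives two properties.

- **(P1)** Raising coordinates other than $a$ never makes $a$ enter.
- **(P2)** For $X\subseteq\mathcal O$, raising coordinates in $X$ and lowering coordinates outside $X$ never decreases $|g(y)\cap X|$.

**Lemma 5.** *For all $y,y'\in G^m$, we have $\langle y'-y,\ \mathbf 1_{g(y')}-\mathbf 1_{g(y)}\rangle\ge0$.*

*Proof.* Let $\theta_1<\dots<\theta_r$ be the distinct coordinates of $y'-y$, and let $X_j=\{i:y'_i-y_i>\theta_j\}$. The vector $y'-\theta_j\mathbf 1$ is at least $y$ on $X_j$ and at most $y$ elsewhere. By (P2), $|g(y')\cap X_j|\ge|g(y)\cap X_j|$. The claim follows from $|g(y')|=|g(y)|$ and
$$y'-y=\theta_1\mathbf 1+\sum_{j<r}(\theta_{j+1}-\theta_j)\mathbf 1_{X_j}.\qquad∎$$

This is the weak monotonicity condition of mechanism design. It yields an objective function, as we prove in Appendix A.1.

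**Lemma 6.** *There is a function $\omega$, finite exactly on the range of $g$, such that $g(y)$ maximizes $\omega(S)+y(S)$ for every $y\in G^m$.*

## 5 Product Voting

For a positive tally $t$, define
$$V_t(S)=\omega(S)+\sum_{i\in S}\log t_i .$$
With $\mu=e^\omega$, this is the logarithm of $\mu(S)\prod_{i\in S}t_i$.

**Definition 7.** A rule is a *product voting with weight $\omega$* if its winning set maximizes $V_{t(P)}$ on every positive profile $P$.

When $\omega$ is constant on the $W$-sets, the product and the sum have the same maximizers, and we recover knapsack voting.

**Example.** In the example of [1], two of four projects are funded, and projects 3 and 4 concern sports. The scores are $(3t_1,\ 3t_2,\ 3t_3-2t_4,\ 3t_4-2t_3)$. The ballots $\{1,2\},\{1,3\},\{1,3\},\{1,4\}$ give scores $(12,3,4,-1)$ and elect $\{1,3\}$. If the first voter reports $\{2,4\}$, the scores become $(9,3,2,2)$ and she obtains her ideal set $\{1,2\}$.

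Instead, let $\mu(\{3,4\})=1/2$, and let $\mu=1$ on the other pairs. The second sports project now needs twice as many votes as the project it displaces. On the tally $(2,4,4,6)$ used in [1], this rule elects $\{2,4\}$, as the matrix does. By (F1) and the next theorem, it is strategyproof with a suitable tie-break.

**Theorem 8.**

1. *Let $f$ be a homogeneous tally rule that is strategyproof, at least for ballots with one or two objects. Then $f$ is a product voting whose weight is a valuated matroid. Its bases are the winning sets of positive profiles, and they all have the same total value $w(S)$.*
2. *Every valuated matroid whose bases have the same total value is the weight of a homogeneous tally rule that always elects a base and is strategyproof for all ballots.*

In the unitary case, part 1 covers knapsack ballots, which contain at most $W$ objects, whenever $W\ge2$.

*Proof.* **Part 1.** By Lemmas 4 and 6, only (1) remains to be proved. Suppose that it fails for bases $S,T$ and $a\in S\setminus T$. Put $y_a=0$. For each $b\in T\setminus S$, we can choose $y_b\in G$ with
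$$\omega(S-a+b)-\omega(S)<-y_b<\omega(T)-\omega(T-b+a),$$
where the outer terms may be infinite. For the objective $\omega(X)+y(X)$, the set $S$ then beats every $S-a+b$, and $T$ beats every $T-b+a$, whatever the other coordinates are.

Take a large $K\in G$. Set $y_i=K$ on $S\cap T$ and $y_i=-K$ outside $S\cup T$. Complete $y$ to $y^+$ by putting $K$ on $(S\setminus T)-a$, and to $y^-$ by putting $-K$ there.

A maximizer at $y^+$ lies between $S-a$ and $S\cup T$, so $g(y^+)=S$. A maximizer at $y^-$ lies between $S\cap T$ and $T+a$, so $g(y^-)=T$. Passing from $y^-$ to $y^+$ makes $a$ enter while raising only other coordinates. This contradicts (P1).

**Part 2.** For any tally $t$, let $R=\{i:t_i>0\}$. Elect the base that lexicographically maximizes
$$U_t(S)=\Big(|S\cap R|,\ \ \omega(S)+\sum_{i\in S\cap R}\log t_i,\ \ \sum_{i\in S}2^{-i}\Big).$$
The maximizer is unique. The rule is homogeneous and is a product voting with weight $\omega$. As $U_t$ is $(0,\omega,0)$ plus an additive function, it satisfies (1) in the lexicographic order.

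Let $t'=t+e_b$. Then $U_{t'}$ exceeds $U_t$ by a fixed positive vector on the bases containing $b$, and equals $U_t$ on the others. So if $S=f(t)$ and $T=f(t')$ differ, then $b\in T\setminus S$. Applying (1) to $T,S$ and $b$ gives $a\in S\setminus T$ with
$$U_{t'}(T)+U_t(S)\le U_t(T-b+a)+U_{t'}(S-a+b).$$
Uniqueness of the maximizers forces $T=S-a+b$, and hence $w_a=w_b$.

Consequently, adding an object of $A$ to a ballot never lowers $u_A$. Neither does removing an object outside $A$. Any ballot can be turned into $A$ by such steps. ∎

Part 1 also describes what is possible when projects have different costs.

**Corollary 9.** *Consider homogeneous strategyproof tally rules, on positive profiles.*

1. *If the values $w_i$ are pairwise distinct, every such rule is constant.*
2. *If $w\equiv1$, then for any costs and budget, some such rule has exactly the maximal affordable sets as its outcomes if and only if these sets are the bases of a matroid.*

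*Proof.* The first claim follows from Lemma 4. The second follows from Theorem 8, taking $\omega=0$ on the bases for sufficiency. ∎

### 5.1 The Constrained Change Property and score voting

From now on we work in the unitary case. A rule is *fully total* if every $W$-set wins on some profile containing every nonempty ballot. This strengthens the totality of [1]. A product voting is fully total exactly when its weight is full.

For a full weight, we can isolate a contest among a set $X$ of objects. Let $C$ be disjoint from $X$, with $|C|<W<|C\cup X|$. Give very large tallies to $C$ and very small tallies outside $C\cup X$. Every maximizer then lies between $C$ and $C\cup X$. In particular, if $|C|=W-1$ and $X=\{a,b\}$, the winner switches from $C+a$ to $C+b$ when $\log(t_b/t_a)$ crosses
$$\delta_C(a,b)=\omega(C+a)-\omega(C+b).$$
Thus the rule determines $\omega$ up to an additive constant.

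CCP [1] concerns a voter who replaces $\alpha$ by $\beta$ in her ballot. It requires that the winning set stays the same, or $\alpha$ is replaced by one object, or $\beta$ replaces one object. *Weighted knapsack voting* selects $W$ objects with the largest $\lambda_it_i$, for fixed $\lambda_i>0$.

**Theorem 10.** *Let $f$ be a fully total, homogeneous, strategyproof tally rule. If $f$ satisfies CCP or is a score voting, then on positive profiles it is a weighted knapsack voting, up to tie-breaking.*

Conversely, weighted knapsack voting with a fixed tie-breaking order is a score voting with a diagonal matrix, and it satisfies CCP [1]. The proof of Theorem 10 is in Appendix A.2.

Weighted knapsack voting has $m-1$ parameters and contains no correlation between objects. The next proposition shows how much it leaves out. It uses a known construction [17, 18].

**Proposition 11.** *For $2\le W\le m-2$, there is a family $H$ of at least $\binom mW/m$ sets of size $W$ with the following property. Every full weight that is nonpositive on $H$ and zero on the other $W$-sets is the weight of a homogeneous strategyproof tally rule.*

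*Proof.* Group the $W$-sets by the sum of their elements modulo $m$, and let $H$ be a largest class. No two members of $H$ are adjacent. Hence at most one of the three sums in (F1) is nonzero, and that sum is negative. Apply Theorem 8. ∎

### 5.2 Rules that see the whole profile

Many voting rules use the overlaps between ballots as well as the counts. We now allow this, under a condition that resembles CCP and is named after [19].

**Definition 12.** A rule is *non-bossy* if adding an object $b$ to one ballot, possibly empty, changes the winning set only when it changes whether $b$ wins.

For strategyproof rules, this corresponds to the independence and monotonicity axioms of [3].

**Theorem 13.** *In the unitary case with $m\ge3$, every homogeneous, fully total, non-bossy and strategyproof rule is a product voting whose weight is a full valuated matroid. Conversely, every full valuated matroid is the weight of such a rule.*

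Overlaps between ballots can therefore serve only to break ties on positive profiles. The proof rests on two lemmas, proved in Appendices A.3 and A.4. A *local maximizer* of $V_t$ is a $W$-set such that no adjacent set has a larger value.

**Lemma 14.** *Under the assumptions of Theorem 13, there is a full $\omega$ such that $f(P)$ is a local maximizer of $V_{t(P)}$ on every positive profile $P$.*

**Lemma 15.** *Let $\omega$ be full. If some strategyproof rule elects a local maximizer of $V_{t(P)}$ on every positive profile $P$, then $\omega$ is a valuated matroid.*

*Proof of Theorem 13.* The first claim follows from the two lemmas and (F2). For the converse, the rule constructed in Theorem 8 is non-bossy, and it is fully total when $\omega$ is full. ∎

Non-bossiness cannot simply be removed. Consider knapsack voting with a fixed tie-break, modified so that the ballot $\mathcal O$ is counted as $\{1\}$. This rule is homogeneous and fully total. It is strategyproof, because a voter approving everything is indifferent and the other voters gain no new option. If it were a product voting, its behavior on singleton ballots would force a constant weight. Yet many ballots $\mathcal O$ make object 1 win without changing the order of the tallies.

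### 5.3 Finding the strategyproof correlation matrices

We return to the aim of score voting, which is to describe correlations by a matrix. For a symmetric real matrix $Q$, define on $W$-sets
$$\omega_Q(S)=\sum_{i,j\in S,\ i\le j}Q_{ij}.$$
Selecting both $i$ and $j$ multiplies the product of the counts by $e^{Q_{ij}}$.

**Corollary 16.** *Let $2\le W\le m-2$. A strategyproof product voting with weight $\omega_Q$ exists if and only if, for all distinct $a,b,c,d$, the largest of*
$$Q_{ab}+Q_{cd},\qquad Q_{ac}+Q_{bd},\qquad Q_{ad}+Q_{bc}$$
*is attained at least twice.*

*Proof.* The three sums in (F1) are these three numbers plus a common term. Necessity follows from Lemma 15, and sufficiency from Theorem 8. ∎

This is the four-point condition of tree metrics. Its equivalence with the exchange property for quadratic functions is known [20].

An organizer may therefore split the projects into categories and penalize every pair within a category, at a rate chosen for that category. In contrast, if the only correlation is a bonus for one pair, the rule is manipulable. This holds however small the bonus is and however ties are broken.

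## 6 Conclusion and perspectives

When short ballots are allowed, homogeneous strategyproof tally rules can correlate objects, and valuated matroids describe exactly how. Among the fully total ones, score voting and CCP capture only the uncorrelated rules. For fully total rules on at least three objects, non-bossiness leads to the same class without assuming that only counts matter.

We have not classified tie-breaking, or the outcomes on profiles where some object has no vote. Nor do we cover elections in which every ballot must have exactly $W$ objects. More rules are strategyproof there, since one may add to each tally a fixed multiple of the number of voters. Classifying them is a natural next step. Another is to decide whether independence of losers alone can replace non-bossiness in Theorem 13 when $W\le m-2$.

## A Appendix: omitted proofs

### A.1 Proof of Lemma 6

For $z\in\mathbb R^m$, let $F(z)$ consist of the sets $S$ such that $z$ is in the closure of $g^{-1}(S)$. Since $G^m$ is dense and $g$ has finite range, $F(z)$ is nonempty. Moreover, there is an open ball $B_z$ around $z$ on which $g$ takes only values in $F(z)$.

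Let $y\in B_z\cap G^m$ and $T\in F(z)$. Applying Lemma 5 to points of $g^{-1}(T)$ that tend to $z$ gives
$$\langle y-z,\ \mathbf 1_{g(y)}-\mathbf 1_T\rangle\ge0.$$
Thus $\mathbf 1_{g(y)}$ is a subgradient at $y$ of the convex function
$$\varphi_z(x)=\max_{T\in F(z)}\langle x-z,\mathbf 1_T\rangle.$$

Consider two such functions $\varphi_z,\varphi_{z'}$ on the convex set $B_z\cap B_{z'}$. Finitely many hyperplanes cut this set into open cells on which both are affine. Each cell contains a point $y\in G^m$, where both gradients equal $\mathbf 1_{g(y)}$. By continuity, $\varphi_z-\varphi_{z'}$ is constant on $B_z\cap B_{z'}$.

As $\mathbb R^m$ is simply connected, these local functions can be glued: there is $\Phi:\mathbb R^m\to\mathbb R$ that differs from $\varphi_z$ by a constant on each $B_z$. The function $\Phi$ is locally convex, hence convex, and $\mathbf 1_{g(y)}$ is a subgradient of $\Phi$ at every $y\in G^m$.

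For $S$ in the range of $g$, put $\omega(S)=\inf_x(\Phi(x)-x(S))$. Put $\omega(S)=-\infty$ otherwise. If $S=g(y)$, the infimum is attained at $y$, so it is finite. For every $T$,
$$\omega(S)+y(S)=\Phi(y)\ge\omega(T)+y(T).\qquad∎$$

### A.2 Proof of Theorem 10

Let $\omega$ be the full weight given by Theorem 8. We must show that $\omega(S)$ is a constant plus $\sum_{i\in S}\log\lambda_i$. This is automatic for $W\in\{1,m-1\}$, so assume $2\le W\le m-2$.

It suffices to show that $\delta_C(a,b)$ does not depend on $C$. Indeed, choosing $C$ to avoid $a,b,c$ then gives $\delta(a,b)+\delta(b,c)=\delta(a,c)$. Hence $\delta(a,b)=\log\lambda_a-\log\lambda_b$ for some positive $\lambda$. The function $\omega(S)-\sum_{i\in S}\log\lambda_i$ agrees on adjacent sets, so it is constant.

**Score voting.** Isolate the contest between $C+a$ and $C+b$. The linear form $(Mt)_a-(Mt)_b$ is nonnegative on one side of an open piece of the hyperplane $t_b=e^{\delta_C(a,b)}t_a$, and nonpositive on the other. It therefore vanishes on this hyperplane. It is not identically zero, because the tie-breaking order is fixed and both outcomes occur. So $M$ determines the hyperplane, independently of $C$.

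**CCP.** Suppose that the three sums in (F1) are always equal. Then $\delta_C(a,b)$ is unchanged when one element of $C$ is exchanged, and we are done. Otherwise, (F1) gives a $(W-2)$-set $C$ and objects with
$$\omega(Cac)+\omega(Cbd)=\omega(Cad)+\omega(Cbc)>\omega(Cab)+\omega(Ccd).$$

Choose real logarithmic tallies for $a,b,c,d$ such that the two sets in each of these three sums have equal scores. This is a system of three independent linear equations, so it has a solution. The four sets $Cac,Cad,Cbc,Cbd$ then tie and beat the other two. Isolate the contest among $a,b,c,d$. In a neighborhood of the resulting point, the winner contains $C$, one of $a,b$, and one of $c,d$.

After scaling, this neighborhood contains a rectangle of positive integer tallies in which only $t_a$ and $t_c$ vary. We can choose it so that $a$ loses at the bottom of its range and wins at the top, and likewise for $c$. By Lemma 4, changing $t_c$ inside the rectangle can only exchange $c$ and $d$. So whether $a$ wins depends only on $t_a$. Similarly, whether $c$ wins depends only on $t_c$.

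Take the smallest winning $t_a$ and the largest losing $t_c$, and realize this tally by singleton ballots. When one voter replaces $a$ by $c$, the winning set changes from $Cad$ to $Cbc$. Two members change, contradicting CCP. ∎

### A.3 Proof of Lemma 14

Write $P|_X$ for the profile obtained by intersecting all ballots with $X$.

**Step 1: persistence.** Suppose that adding $b$ to a ballot $A$ changes the winner from $S$ to $S'$. By non-bossiness, $b$ enters or leaves. Strategyproofness gives $u_A(S')\le u_A(S)$. If $b$ left, we would have $u_{A+b}(S')<u_{A+b}(S)$, contradicting strategyproofness for $A+b$. So $b$ enters. Hence a winning set persists when approvals of winners are added or approvals of losers are removed.

**Step 2: large majorities.** *For every $W$-set $S$ and profile $P$, we have $f(P+nS)=S$ for all large $n$.*

Take a profile that contains every nonempty ballot and elects $S$. Replicate it until it contains $P$. Change the ballots outside $P$ to $S$, one at a time. The winner remains $S$, since otherwise a voter with sincere ballot $S$ would gain by casting the previous ballot. Further ballots $S$ can be added by Step 1.

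Taking $P$ empty and using homogeneity, we also get $f(nS)=S$ for every $n\ge1$.

**Step 3: comparing adjacent sets.** Let $S=C+a$ and $T=C+b$ be adjacent. *If $f(P)=S$ and $f(P')=T$, then $P|_{\{a,b\}}\ne P'|_{\{a,b\}}$.*

Suppose otherwise. Pad the profiles with empty ballots to the same length. Add $C$ to every ballot and delete all objects outside $C+a+b$. The two profiles become equal, while Step 1 preserves their different winners. This is a contradiction.

Write $S\succ_PT$ if $S$ wins on some profile with the same restriction to $\{a,b\}$ as $P$. This relation is asymmetric, depends only on that restriction, and is preserved by replication. The set $f(P)$ beats every adjacent set.

It follows that *an object with no vote cannot win while an object with a vote loses*. Indeed, suppose $b\in T=f(P)$ has no vote and $a\notin T$ has $t_a>0$ votes. Then $P$ has the same restriction to $\{a,b\}$ as $t_a$ copies of $T-b+a$. That profile elects $T-b+a$ by Step 2, which contradicts asymmetry.

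**Step 4: pairs and triangles.** Let $\mathcal F$ consist of two or three pairwise adjacent $W$-sets. Let $C$ be their intersection and $X$ the rest of their union. Then $|X|=|\mathcal F|$, and $\mathcal F$ consists of all $W$-sets between $C$ and $C\cup X$.

*If every object of $X$ has a vote in $P$, then one member of $\mathcal F$ beats all the others under $\succ_P$.*

To see this, fix $S\in\mathcal F$ and take $n\ge1$ with $f(P|_X+nS)=S$. Change the $n$ ballots $S$ to $C$, one at a time. Strategyproofness for the sincere ballot $C$ keeps $C$ inside the winning set. By Step 3, the final winning set is contained in $C\cup X$, since these are the objects with votes and there are more than $W$ of them. It thus belongs to $\mathcal F$. The final profile has the same restriction to $X$ as $P$, which proves the claim.

So, when the objects involved have votes, adjacent sets are comparable and $\succ_P$ is transitive on each triangle.

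**Step 5: singleton ballots.** Let $S=C+a$ and $T=C+b$. Consider profiles whose restriction to $\{a,b\}$ consists of singleton ballots, with $t_a,t_b>0$. By comparability, homogeneity and Step 1, the comparison of $S$ and $T$ depends only on $t_a/t_b$ and is monotone in this ratio. Step 2 shows that both results occur. Hence there is a real number $r(S,T)=-r(T,S)$ such that $S\succ_PT$ whenever the margin
$$\Delta_t(S,T)=\log(t_a/t_b)-r(S,T)$$
is positive.

Around a triangle $S,T,U$, the three margins have a sum $\sigma$ that does not depend on $t$. As the three relevant tallies vary, two of the margins range over a dense subset of $\mathbb R^2$. If $\sigma\ne0$, we can make all three close to $\sigma/3$. A profile of singleton ballots then gives a cycle, contrary to Step 4. So $r$ sums to zero around every triangle.

The $W$-sets are the vertices of the hypersimplex. Its edges are the adjacent pairs, and its two-dimensional faces are triangles. The boundaries of the two-dimensional faces of a polytope generate the cycles of its graph. Therefore $r(S,T)=\omega(T)-\omega(S)$ for some full $\omega$. For positive $t$, this gives $\Delta_t(S,T)=V_t(S)-V_t(T)$.

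**Step 6: arbitrary ballots.** Let $P$ be positive. Suppose that $T=f(P)$ and that an adjacent set $S$ has $\Delta_t(S,T)>0$. Let $a,b$ be the objects on which they differ. Since $m\ge3$, there is a triangle $S,U,T$; call its third varying object $c$.

Consider the profile
$$P'=N\cdot P|_{\{a,b\}}+x\cdot\{c\}.$$
The margin of $S$ over $T$ is unchanged. The margin of $U$ over $T$ is a constant plus or minus $\log(x/N)$. We can therefore choose positive integers $x,N$ so that the margins of $S$ over $U$ and of $U$ over $T$ are both positive.

The restrictions of $P'$ to $\{a,c\}$ and to $\{b,c\}$ consist of singleton ballots. Step 5 gives $S\succ_{P'}U\succ_{P'}T$, and Step 4 gives $S\succ_{P'}T$. But $T\succ_PS$, so replication gives $T\succ_{P'}S$. This contradicts asymmetry. ∎

### A.4 Proof of Lemma 15

Suppose that (F1) fails. After renaming, $\omega(Cab)+\omega(Ccd)$ is strictly larger than the other two sums. Put $S=Cab$ and $T=Ccd$, and call $Cac,Cad,Cbc,Cbd$ the *mixed* sets. Each mixed set is adjacent to both $S$ and $T$.

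As in Appendix A.2, choose logarithmic tallies for $a,b,c,d$ that equalize the two scores in each of the three sums. Then both $S$ and $T$ strictly beat every mixed set. This condition is open and invariant under scaling, so it holds for some positive integer tallies $n_a,n_b,n_c,n_d$.

For a large integer $L$, put $t_i=Ln_i$ on $\{a,b,c,d\}$, $t_i=L^2$ on $C$, and $t_i=1$ elsewhere. Realize $t$ by a profile with $\min(t_a,t_b)$ ballots $\{a,b\}$, with $\min(t_c,t_d)$ ballots $\{c,d\}$, and with singleton ballots otherwise.

For large $L$, every local maximizer lies between $C$ and $C\cup\{a,b,c,d\}$. This remains true if one of the four tallies $t_a,t_b,t_c,t_d$ is lowered to any positive integer. Indeed, a set missing an object of $C$ is improved by exchanging a member outside $C$ for that object. A set containing $C$ and an object outside $C\cup\{a,b,c,d\}$ is improved by exchanging the latter for a missing object with tally at least $L$.

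The winner is thus $S$ or $T$. By symmetry, assume that it is $S$ and that $t_b\le t_a$. All supporters of $b$ then cast the ballot $\{a,b\}$.

Remove $b$ from these ballots, one at a time, until $t_b=1$. The score of $T$ does not change and the scores of the mixed sets do not increase. So the winner remains in $\{S,T\}$. At the end, $S$ is not a local maximizer, since exchanging $b$ for $c$ improves it. Hence at some step, replacing $\{a,b\}$ by $\{a\}$ changes the winner from $S$ to $T$.

Since $a\in S\setminus T$, a voter with sincere ballot $\{a\}$ gains by reporting $\{a,b\}$. This contradicts strategyproofness. ∎
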